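# Convergence of a Repeatedly Warm-Started Infeasible Interior Point Method for Second-Order Cone Programming and its Stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the short-step homogeneous interior point method (IPM) for second-order cone programming (SOCP) when it is warm-started repeatedly, with $m$ iterations spent on each problem of a sequence. Let the data converge at a linear rate $q$, and let $\nu=1-\Theta(k^{-1/2})$ be the reduction factor of one iteration, where $k$ is the number of cones. There is a sharp threshold at $\nu^m=q$, and it is the larger budgets that fail. If $\nu^m>q$, the method converges for all sufficiently small perturbations. If $\nu^m<q$ and $k$ is large, arbitrarily small perturbations of a strictly feasible linear program make the computed solutions unbounded.

A stabilized scheme is also given. With at most $58\sqrt k$ iterations per problem, its relative residual satisfies $\epsilon_j\le\frac12\max(\epsilon_{j-1},\Delta_j)$ on every sequence, where $\Delta_j$ is the change in the data. The order $\sqrt k$ is optimal for short-step methods.

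## 1 Introduction

A warm start is seldom used only once. In successive convexification, each subproblem may receive a few IPM iterations before its inexact solution is passed to the next (Chen et al., 2023). To support this practice, Chen et al. (2022) prove an $O(k^{1/2}\log\epsilon^{-1})$ bound for an infeasible IPM and give conditions under which one warm start improves it. They also argue informally that early iterates are preferable to late ones. This paper asks whether the whole chain of warm starts converges when the problems do, and how the answer depends on the number of iterations per problem.

Most earlier analyses concern a single change of the data. Gondzio (1998) and Yıldırım and Wright (2002) restart linear programs from stored iterates, and the latter bound the work through condition numbers. Skajaa et al. (2013) blend the previous optimum with the cold start of the homogeneous and self-dual (HSD) model of Ye et al. (1994). Chen, Goulart and Jones (2025) smooth the previous optimum onto a central path. Cummins et al. (2026) introduce a regularized homogeneous path that does not depend on the initial point, and derive error bounds that motivate a warm starting heuristic. They also show by example that a warm-started standard path can end near the origin, which delays the recovery of a solution.

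For sequences, the closest guarantees require regularity. Liao-McPherson et al. (2019) show that sufficiently many iterations per sample stabilize model predictive control, assuming strong regularity and a linearly convergent solver. Harish (2026) treats strictly feasible SOCPs in which only the right-hand side changes, by less than a threshold depending on the problem and the accuracy.

In this paper, we obtain three results. Firstly, under small perturbations the chain converges if the data converge faster than the solver does (Theorem 1). Secondly, it can diverge as soon as the solver is the faster of the two, although every iterate is well centered (Theorem 2). Thus no fixed budget, however large, makes the chain safe. Thirdly, a scheme built on the path of Cummins et al. needs only $O(\sqrt k)$ iterations per problem to contract the error under arbitrary changes of $A$, $b$ and $c$ (Theorem 3). This bound involves no condition number and assumes neither feasibility nor nondegeneracy.

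Section 2 describes the problem and the chain. Section 3 establishes the threshold. Section 4 analyzes the stabilized scheme.

### 1.1 Notation and terminology

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $(x,y)$ denotes stacked column vectors. A superscript $+$ marks a value after one iteration. A bar marks division by the homogenizing variable, as in $\bar x=x/\tau$.

## 2 The SOCP problem and the chain of warm starts

In this section, we fix the setting and collect the known results used later.

### 2.1 The SOCP problem

Let $\mathcal K$ be a product of $k$ second-order cones $\{x:x_1\ge\|x_{2:}\|\}$, where half-lines count as cones of dimension one. The problem is to minimize $c^Tx$ subject to $Ax=b$ and $x\in\mathcal K$. For $x,s\in\mathcal K$, define

$$\mathrm{err}(x,y,s)=\max\left(\|Ax-b\|,\ \|A^Ty+s-c\|,\ x^Ts\right).$$

A point of zero error is a KKT point, and a problem that has one is called solvable. We identify a problem with the skew-symmetric matrix $Q$ of its HSD model $v=Qu$, where

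$$Q=\begin{pmatrix}0&c&-A^T\\-c^T&0&b^T\\A&-b&0\end{pmatrix},\qquad u=(x,\tau,y),\qquad v=(s,\kappa,0).$$

The vectors $\hat x=(x,\tau)$ and $\hat s=(s,\kappa)$ lie in $\mathcal K\times\mathbb R_+$. KKT points correspond to solutions with $(\tau,\kappa)=(1,0)$, and infeasibility certificates to solutions with $(\tau,\kappa)=(0,1)$.

### 2.2 Scalings and central path neighborhoods

In each cone, let $x\circ s=(x^Ts,\ x_1s_{2:}+s_1x_{2:})=\mathrm{mat}(x)s$. The unit of this product is denoted by $e$ for any product of cones. Let $\mathcal G$ be the group of block diagonal matrices whose blocks are automorphisms of the individual cones. For interior $x$, let $T_x$ be the symmetric positive definite member of $\mathcal G$ with $T_xe=x$.

**Proposition 1** (Tsuchiya, 1999; Monteiro and Tsuchiya, 2000). Let $x,s$ be interior, $w=T_xs$, and $M=T_x\,\mathrm{mat}(x)^{-1}\mathrm{mat}(s)\,T_x$.

a) $T_x\,\mathrm{mat}(x)^{-1}e=e$. If $\sqrt2\|w-e\|\le\gamma$, then $\|M-\mathrm{mat}(w)\|\le2\gamma$ and $\|M-I\|\le3\gamma$.

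b) The distance $\|w-e\|$ is at most $\|x\circ s-e\|$. It is unchanged when $(x,s)$ is replaced by $(D^{-T}x,Ds)$ with $D\in\mathcal G$.

c) Any two vectors satisfy $\|p\circ p'\|\le\sqrt2\|p\|\|p'\|$. If $p,p'$ lie in the cone and $\sqrt2\|p\circ p'-e\|<1$, then both are interior.

*Proof.* These facts are collected in Proposition 3 and Lemmas 1, 3, 7, 9 and 10 of Chen et al. (2022). In b), the multiple of $e$ is immaterial, since $w$ and $x\circ s$ have the same first entry in each block. **Q.E.D.**

With $\mu=\hat x^T\hat s/(k+1)$, the neighborhood $\mathcal N_2(\gamma)$ consists of the interior points satisfying $\sqrt2\|T_{\hat x}\hat s-\mu e\|\le\gamma\mu$.

### 2.3 The infeasible IPM and its repeated warm starting

Put $h=\delta/\sqrt{2(k+1)}$ and $\nu=1-h$. We fix $\gamma\in(0,1/3)$ and $\delta\in(0,1)$ such that

$$4(\gamma^2+\delta^2)<\nu\gamma(1-3\gamma)^2$$

for every $k$, for example $\gamma=\delta=1/20$. Since $\gamma(1-3\gamma)^2\le4/81$, this implies $\gamma^2+\delta^2<1/81$.

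An iteration chooses any $D\in\mathcal G$, which selects a direction of the Monteiro–Zhang family, and takes the full step given by

$$\Delta v-Q\Delta u=-h(v-Qu),\tag{1}$$

$$(D^{-T}\hat x)\circ(D\Delta\hat s)+(D\hat s)\circ(D^{-T}\Delta\hat x)=\nu\mu e-(D^{-T}\hat x)\circ(D\hat s).\tag{2}$$

**Proposition 2** (Chen et al., 2022, Theorems 2–4 and Section 3.6). Let $A$ have full row rank and let the current point lie in $\mathcal N_2(\gamma)$. Then Eqs. (1)–(2) have a unique solution, and $\Delta\hat x^T\Delta\hat s=0$. A step of length $\alpha\in[0,1]$ stays in $\mathcal N_2(\gamma)$ and multiplies $\mu$ by $1-\alpha h$.

**Algorithm 1: The chain of warm starts**

**Input:** problems $Q_0,Q_1,\dots$ over the same cone, and a budget $m\ge1$.

Start from $(x,y,s,\kappa,\tau)=(e,0,e,1,1)$. In stage $j=0,1,\dots$:

1. If $j>0$, hand over the last point of stage $j-1$.
2. Perform $m$ iterations with the data $Q_j$.
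3. Output $(\bar x,\bar y,\bar s)$.

The *plain* handover leaves the point unchanged. The *blended* handover of Chen et al. (2022) replaces it by

$$x_w=\omega\bar x+(1-\omega)e,\quad y_w=\omega\bar y,\quad s_w=\omega\bar s+(1-\omega)e,\quad \kappa_w=x_w^Ts_w/k,\quad\tau_w=1.$$

Their analysis asks for a weight $\omega\le1$ close to 1 and a result in $\mathcal N_2(\gamma)$. Accordingly, we call a handover *admissible* if it is plain, or if it is blended with $\omega\ge1/2$ and lands in $\mathcal N_2(\gamma)$. Up to scaling, the plain handover is the case $\omega=1$ with $\kappa$ retained, so we assign it the weight 1.

## 3 Analysis of repeated warm starting

Every iteration multiplies the residual $v-Qu$ by $\nu$. However, the output is divided by $\tau$, so its residual grows whenever $\tau^+<\nu\tau$.

Firstly, we give a condition that keeps $\tau$ away from zero. Secondly, we present linear programs in which a very small cost controls $\tau$. Thirdly, we compute the effect of one stage on these programs. Finally, we combine stages into a divergent run.

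### 3.1 The condition for convergence

For fixed data, skew symmetry bounds the iterates and relates $\tau$ to the size of a solution (Ye et al., 1994; Freund, 2006). The argument survives a summable perturbation.

**Theorem 1.** Let $Q$ be solvable, with $A$ of full row rank. There are $\eta_0,C>0$, independent of $m$, with the following property. If

$$\sum_{j\ge0}\nu^{-m(j+1)}\|Q_j-Q\|\le\eta_0,$$

then the outputs of the plain chain are bounded, and the output of stage $j$ has error at most $C\nu^{m(j+1)}$ for $Q$.

*Proof.* For small $\eta_0$, every $A_j$ has full row rank. Let iteration $i\ge0$ use the data $Q+E_i$, and put $S=\sum_i\nu^{-i-1}\|E_i\|\le\eta_0/h$. Write $r=v-Qu$, and use the subscript 0 for the cold start.

Join consecutive iterates by segments, and let $U$ be the running maximum of $\|u\|$ along this path. On segment $i$, Eq. (1) and Proposition 2 give

$$r(\alpha)=(1-\alpha h)r_i+E_i\big(u(\alpha)-(1-\alpha h)u_i\big),\qquad\mu(\alpha)=(1-\alpha h)\nu^i.$$

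Hence $r=\mu(r_0+f)$ with $\|f\|\le2SU$ everywhere on the path.

Since $u^Tr=u^Tv=(k+1)\mu$, we have $u^Tr_0=k+1-u^Tf$. Skew symmetry then yields

$$e^T(\hat x+\hat s)=u^Tv_0+u_0^Tv=u^Tr_0+u_0^Tr\le2(k+1)+4SU^2.$$

This bounds $\|\hat x\|$ and $\|\hat s\|$. The first block of $r$ is $A^Ty+s-c\tau$, so the rank assumption bounds $\|y\|$ as well. As $U\ge1$, we obtain

$$\|u\|+\|v\|\le C_1(1+SU^2)$$

with a constant $C_1\ge\|u_0\|$ depending only on the limit problem.

Thus $U\le C_1(1+SU^2)$. If $S<1/(4C_1^2)$, the continuous function $U$ cannot reach $2C_1$. Consequently, the iterates are bounded and $\|r\|\le C_2\mu$.

Let $(u^*,v^*)$ represent a KKT point. Then

$$\kappa\le u^{*T}v+v^{*T}u=u^{*T}r\le C_2\|u^*\|\mu.$$

Since $\tau\kappa\ge(1-\gamma)\mu$, the variable $\tau$ is bounded away from zero. Dividing $r$ by $\tau$ and $x^Ts$ by $\tau^2$ gives the claim. **Q.E.D.**

### 3.2 A family of linear programs

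We begin with a standard estimate.

**Lemma 1.** For a linear program and a point of $\mathcal N_2(\gamma)$, the numbers $\pi_i=\hat x_i\hat s_i/\mu$ lie in $[0.92,1.08]$. The vector of all relative changes $\Delta\hat x_i/\hat x_i$ and $\Delta\hat s_i/\hat s_i$ has norm at most $1/10$.

*Proof.* The first claim follows from $\gamma/\sqrt2<0.08$. For every $D$, Eq. (2) reads

$$\Delta\hat x_i/\hat x_i+\Delta\hat s_i/\hat s_i=\nu/\pi_i-1.\tag{3}$$

Square this equation, multiply by $\pi_i$, and sum. By orthogonality and $\sum_i(\pi_i-1)=0$,

$$\sum_i\pi_i\left[\left(\frac{\Delta\hat x_i}{\hat x_i}\right)^2+\left(\frac{\Delta\hat s_i}{\hat s_i}\right)^2\right]=\sum_i\frac{(\nu-\pi_i)^2}{\pi_i}\le\frac{\gamma^2+\delta^2}{2\cdot0.92}.$$

The norm in question is therefore at most $1/(0.92\sqrt{162})<1/10$. **Q.E.D.**

Let $n=k-1$. For scalars $a$ and $b\in[7/4,2]$, consider

$$P(a,b):\qquad\min\ a\sum_{i=1}^nx_i\quad\text{s.t.}\quad x_0+\frac1n\sum_{i=1}^nx_i=b,\quad x\ge0.$$

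These problems and their duals are strictly feasible, and the primal feasible sets are uniformly bounded.

By symmetry and uniqueness of the step, the chain keeps $x_1=\dots=x_n$ and $s_1=\dots=s_n$. Eliminating $y$ from Eq. (1) shows that an iteration multiplies each of

$$x_0+x_1-b\tau,\qquad s_1-s_0/n-a\tau,\qquad\kappa+nax_1+bs_0\tag{4}$$

by $\nu$.

Fix $q_0\in(0,1)$. In the rest of Section 3, the constants in $O(\cdot)$ depend only on $\delta$ and $q_0$, and $k$ is sufficiently large in terms of these two numbers. In particular, $1/n=O(h^2)$.

Let $\rho=\bar x_0+\bar x_1-b$ be the normalized primal residual. A symmetric point of $\mathcal N_2(\gamma)$ is called *regular for $b$* if $\bar x_1\le1$ and $\rho\ge0$. At such a point $\bar x_0\ge3/4$, and Lemma 1 gives

$$s_0\le2s_1,\qquad\tau s_0\le2\mu,\qquad x_1s_1=(1+O(h^2))\mu.\tag{5}$$

The last relation holds because the $n+2$ numbers $\pi_i$ have mean 1, and $n$ of them equal $\pi_1$.

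**Lemma 2.** Suppose that the point is regular, $a\ne0$, and $z=\bar s_1/a=O(1)$. Then

$$\frac{x_1^+}{x_1}=\nu+O(h^2),\qquad\frac{s_1^+}{s_1}=1+O(h^2),\qquad\frac{\tau^+}{\tau}=\nu+hz+O(h^2).$$

*Proof.* The third quantity in Eq. (4) gives

$$\frac{n\pi_1}{z}\left(\frac{x_1^+}{x_1}-\nu\right)=-\frac\tau\mu\big(\kappa^+-\nu\kappa+b(s_0^+-\nu s_0)\big).$$

The right side is $O(1)$ by Lemma 1 and Eq. (5), which proves the first formula. The second follows from Eq. (3), since $\pi_1=1+O(h^2)$. Finally, the second quantity in Eq. (4) gives

$$\frac1z\left(\frac{\tau^+}\tau-\nu\right)=\frac{s_1^+}{s_1}-\nu-\frac{s_0^+-\nu s_0}{ns_1}=h+O(h^2).$$

**Q.E.D.**

The motion of $\tau$ thus depends on the cost only through $\bar s_1/a$, to first order. Once $\bar s_1$ is small, a cost of the same size controls $\tau$. The next lemma shows that admissible blending cannot undo this.

**Lemma 3.** Suppose that the point is regular and $\bar x_1,\bar s_1\le h^2$. Then an admissible handover has $\omega=1-O(h^2)$, multiplies $\bar x_1$ and $\bar s_1$ by $1+O(h^2)$, and produces a residual of at least $\omega\rho$.

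*Proof.* Only the blended case needs proof. Put $\lambda=(1-\omega)/\omega\le1$. Since $\bar x_0\ge1$, Lemma 1 at the blended point yields

$$\lambda(1+\lambda)\le(\bar x_0+\lambda)(\bar s_0+\lambda)\le\tfrac54(\bar x_1+\lambda)(\bar s_1+\lambda).$$

Hence $\lambda\left(\tfrac34-\tfrac52h^2\right)\le\tfrac54\bar x_1\bar s_1$, so $\lambda\le2\bar x_1\bar s_1$. This proves the first two claims. The new residual is $\omega\rho+(1-\omega)(2-b)\ge\omega\rho$. **Q.E.D.**

### 3.3 The effect of one stage

Define

$$\theta=\nu^m,\qquad\phi=\nu^{\min(m,\lceil\log q_0/\log\nu\rceil)}.$$

Then $\max(\theta,q_0/2)\le\phi\le\min(\nu,\max(\theta,q_0))$. In particular, $\phi^{-1}=O(1)$ for every $m$.

**Lemma 4.** Let a stage with data $P(a,b)$ receive a point that is regular for $b$. Assume that its handover is admissible, and that either $\omega=1$ or $\bar x_1,\bar s_1\le h^2$. Unprimed values refer to the point before the handover, and primed values to the end of the stage.

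a) (Contracting stage.) If $a=\phi^{15}\bar s_1/19$, then the final point is regular and

$$\bar s_1'\le\phi^{15}\bar s_1,\qquad\bar x_1'\le\theta^{1/2}\phi^{15}\bar x_1.$$

b) (Expanding stage.) If $a=-\bar s_1/10$ and $\bar x_1\le2^{-m}$, then the final point is regular, and some $\Lambda\in[\phi^{-8},2^m]$ satisfies

$$\rho'\ge\Lambda\rho,\qquad\bar s_1'\le\Lambda^3\bar s_1,\qquad\bar x_1'\le\theta^{-1}\Lambda^3\bar x_1.$$

*Proof.* The conclusions of Lemma 3 hold for the handover, trivially so if $\omega=1$. Number the subsequent points by $i=0,\dots,m$, and put

$$t_i=\nu^i\tau^{(0)}/\tau^{(i)},\qquad z_i=\bar s_1^{(i)}/a.$$

By Eq. (4), both $\rho$ and $(\bar s_1-\bar s_0/n)/a-1$ are multiplied by exactly $t_i$ between point 0 and point $i$. In particular, $\rho$ remains nonnegative. At regular points, Eq. (5) gives $\bar s_1-\bar s_0/n=(1+O(h^2))\bar s_1$.

Whenever Lemma 2 applies, one iteration multiplies

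$$t_i\text{ and }\bar x_1\ \text{ by }\ 1-hz_i+O(h^2),\qquad\bar s_1\ \text{ by }\ 1+h-hz_i+O(h^2).\tag{6}$$

a) Let $Z=19\phi^{-15}=O(1)$. At a regular point, the exact relation above gives

$$z_i=(1+O(h^2))\big(1+(Z-1)t_i\big).\tag{7}$$

If also $t_i\le1$, then $1/2\le z_i\le2Z$, and Eq. (6) shows that $t_i$ and $\bar x_1$ decrease. By induction, all points are regular and $t_i$ is decreasing.

If $z_i\ge18$ for all $i<m$, every iteration multiplies $\bar s_1$ by at most $\nu^{16}$. Including the handover, $\bar s_1'\le\theta^{15}\bar s_1\le\phi^{15}\bar s_1$. Otherwise, Eq. (7) and the monotonicity of $t_i$ give $z_m\le19$, so $\bar s_1'\le19a=\phi^{15}\bar s_1$.

By Lemma 2, each iteration multiplies $x_1/s_1$ by $\nu+O(h^2)$. The whole stage therefore multiplies this ratio by at most $\theta^{1/2}$, which gives the bound on $\bar x_1'$.

b) By Lemma 1, an iteration multiplies $\bar x_1$ by at most $11/9$, so all points are regular. The same lemma gives $t_i/2\le t_{i+1}\le2t_i$. If $t_i\ge1$, the exact relation gives

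$$z_i=-(1+O(h^2))(11t_i-1).\tag{8}$$

For $1\le t_i\le2\phi^{-9}$, Eq. (6) therefore implies

$$t_{i+1}/t_i\ge1+10h-O(h^2)\ge\nu^{-9}.$$

For $t_i>2\phi^{-9}$, we have $t_{i+1}\ge\phi^{-9}$. By induction, $t_i\ge\min(\nu^{-9i},\phi^{-9})$.

Put $\Lambda=\omega t_m$. Then $\phi^{-8}\le\Lambda\le2^m$ and $\rho'\ge\Lambda\rho$. By Eqs. (8) and (5),

$$\frac{\bar s_1'}{\bar s_1}=(1+O(h^2))\frac{11t_m-1}{10},\qquad\frac{\bar x_1'\bar s_1'}{\bar x_1\bar s_1}=(1+O(h^2))\frac{t_m^2}\theta.$$

Now $1\le(11t_m-1)/10\le t_m^2$, and one factor $\Lambda\ge1+h$ absorbs the terms $1+O(h^2)$. The remaining bounds follow. **Q.E.D.**

### 3.4 Divergence beyond the threshold

**Theorem 2.** For every $q_0\in(0,1)$ there is $k_0$ with the following property. Let $k\ge k_0$, $q\in[q_0,1)$, $\nu^m<q$ and $\eta>0$, and let $Q$ be the problem $P(0,2)$.

a) There are problems $Q_j=P(a_j,b_j)$ with $\|Q_j-Q\|\le\eta q^j$ for which the outputs of the plain chain satisfy

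$$\limsup_{j\to\infty}\|A\bar x-b_j\|=\infty.$$

b) There is an index $j_0$ such that a sequence of this kind exists for every deterministic rule of admissible handovers that uses $\omega=1$ before stage $j_0$. The rule may depend on the whole past and on the new data.

*Proof.* It suffices to prove b). We have $\phi\le q$ and

$$\|Q_j-Q\|\le\sqrt n\,|a_j|+|b_j-2|.$$

Put $\eta'=\min(1/4,\eta/(\sqrt n+1))$. It is enough to keep $|a_j|$ and $|b_j-2|$ at most $\eta'q^j$.

Choose $j_1$ with $\theta^{j_1}\le\eta'q^{j_1}$, which is possible because $\theta<q$. Use $P(0,2)$ in all stages before $j_1$. Substitution in Eqs. (1)–(2) shows that after $i$ iterations

$$x=e,\quad\tau=1,\quad y=0,\quad s=\nu^ie,\quad\kappa=\nu^i.$$

Handovers of weight 1 leave these points unchanged. Stage $j_1$ thus receives a regular point with $\bar x_1=1$ and $\bar s_1=\theta^{j_1}$.

We shall maintain, on entry to each stage $j\ge j_1$,

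$$\bar x_1\le\phi^{j-j_1},\qquad\bar s_1\le\theta^{j_1}\phi^{j-j_1}.\tag{9}$$

Choose $j_0$ with $\phi^{j_0-j_1}\le h^2$. Then Eq. (9) ensures that every handover meets the assumption of Lemma 4. It also ensures that both costs in that lemma satisfy $|a_j|\le\bar s_1\le\eta'q^j$.

The remaining stages are arranged in cycles. Suppose that a cycle begins at stage $J$ with a point that is regular for $b=2$ and satisfies Eq. (9). Choose an even $N\ge J$ so large that

$$16^m\phi^N\le1,\qquad\beta:=\phi^{3N}\le\eta'q^{J+N}.$$

Run $N$ contracting stages with $b=2$. Then run expanding stages until the product $\Pi$ of their factors $\Lambda$ reaches $\phi^{-4N}$. The first expanding stage uses $b=2-\beta$, and the others use $b=2$.

We check that Lemma 4 applies throughout. The contracting stages preserve Eq. (9) and regularity. Since $\phi^{-8}\le\Lambda\le2^m$, there are at most $N/2$ expanding stages, and always $\Pi\le2^m\phi^{-4N}$. Hence, before and after each expanding stage, $\bar x_1$ and $\bar s_1$ are at most

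$$\phi^{15N}\Pi^3\le8^m\phi^{3N}\le2^{-m}\phi^{2N}$$

times their values at the start of the cycle. For $\bar x_1$, we used that the factor $\theta^{N/2}$ cancels the at most $N/2$ factors $\theta^{-1}$. Inductively, this gives the requirement $\bar x_1\le2^{-m}$. It also gives Eq. (9), since the cycle has fewer than $2N$ stages.

The first expanding stage receives a residual of at least $\beta$ relative to $b=2-\beta$, and raises it to at least $\Lambda\beta$. Relative to $b=2$, the residual is then at least $(\Lambda-1)\beta\ge h\Lambda\beta$. The point is therefore regular for $b=2$ again, and the cycle ends with

$$\rho\ge h\beta\,\Pi\ge h\phi^{-N}.$$

Since $N\to\infty$ along the cycles, the residuals are unbounded. **Q.E.D.**

Call the plain chain *stable at rate $q$* if every solvable problem $Q$ with $k$ cones and full row rank has an $\eta>0$ such that $\|Q_j-Q\|\le\eta q^j$ forces the error to zero. Theorems 1 and 2 give the threshold.

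**Proposition 3.** Let $q\in[q_0,1)$, $k\ge k_0$, and

$$m^*=\frac{\log q}{\log\nu}\approx\frac{\sqrt{2k}}{\delta}\log\frac1q.$$

The plain chain is stable at rate $q$ if $m<m^*$, and is not stable at rate $q$ if $m>m^*$.

## 4 Analysis of a stabilized warm starting

The divergent run first makes the complementarity gap much smaller than the changes in the data, and then amplifies an inherited residual. In this section, we tie the residual to the current iterate and return to a stored point of lower accuracy after a large change. No rank assumption is needed.

### 4.1 A regularized form of the HSD model

Following Cummins et al. (2026), we impose $v=(Q+\epsilon I)u$, so the relative residual $\|v-Qu\|/\|u\|$ equals $\epsilon$. In addition, we replace $\tau$ and $\kappa$ by $k$ variables each.

Let $L$ be the isometry $(x,\tau,y)\mapsto(x,\tau\mathbf 1/\sqrt k,y)$, where $\mathbf 1\in\mathbb R^k$, and put $\tilde Q=LQL^T$. Let $\tilde u=(\tilde x,y)$ and $\tilde v=(\tilde s,0)$, with $\tilde x,\tilde s$ interior to $\mathcal K\times\mathbb R^k_+$. We call this point *centered for $(Q,\epsilon)$* if

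$$\tilde v=(\tilde Q+\epsilon I)\tilde u,\qquad\sqrt2\,\|T_{\tilde x}\tilde s-e\|\le1/10.$$

Its output is $u=L^T\tilde u$, $v=L^T\tilde v$, which satisfies $v=(Q+\epsilon I)u$. By skew symmetry and $\|e\|^2=2k$,

$$\epsilon\|\tilde u\|^2=\tilde x^T\tilde s=e^TT_{\tilde x}\tilde s\le2.1k.\tag{10}$$

The next lemma follows the argument for Theorem 4.7 of Cummins et al. (2026) in its use of a reference solution. The additional variables remove a factor of order $k$ from the resulting bound on $\|u\|/\tau$.

**Lemma 5.** Let $(u,v)$ be the output of a point centered for $(Q,\epsilon)$. Let $(u^*,v^*)$ solve the HSD model of $Q$, and put $R=\|u^*\|$.

a) If $(\tau^*,\kappa^*)=(1,0)$, then $\|u\|\le3R\tau$ and $\mathrm{err}(\bar x,\bar y,\bar s)\le9R^2\epsilon$.

b) If $(\tau^*,\kappa^*)=(0,1)$, then $\tau/\kappa\le3R^2\epsilon$ and $\|v-Qu\|/\kappa\le3R\epsilon$.

*Proof.* Each of the $k$ additional complementary products is at least $0.92$. The Cauchy–Schwarz inequality gives $\tau\kappa\ge0.92k$, so $\epsilon\|u\|^2\le3\tau\kappa$ by Eq. (10). Moreover,

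$$\tau^*\kappa+\kappa^*\tau\le u^{*T}v+v^{*T}u=\epsilon u^{*T}u\le\epsilon R\|u\|.$$

Together these inequalities give $\|u\|\le3R\tau$ in case a) and $\|u\|\le3R\kappa$ in case b). The claims follow from the last display, $\|v-Qu\|=\epsilon\|u\|$, and $x^Ts\le\epsilon\|u\|^2$. **Q.E.D.**

### 4.2 The iterations needed to change the problem

An iteration towards $(Q',\epsilon')$ solves

$$\tilde v+\Delta\tilde v=(\tilde Q'+\epsilon'I)(\tilde u+\Delta\tilde u)$$

together with Eq. (2) for $(\tilde x,\tilde s)$, with $\nu\mu$ replaced by 1 and any $D\in\mathcal G$.

**Lemma 6.** Let the point be centered for $(Q,\epsilon)$, and suppose that

$$\|Q'-Q\|^2+(\epsilon'-\epsilon)^2\le\frac{\epsilon\epsilon'}{81k}.$$

Then the step is well defined, and its result is centered for $(Q',\epsilon')$.

*Proof.* Form $T$, $w$ and $M$ as in Proposition 1 for the pair $(D^{-T}\tilde x,D\tilde s)$. Put $d_x=T^{-1}D^{-T}\Delta\tilde x$ and $d_s=TD\Delta\tilde s$. By Proposition 1 a), the complementarity equation becomes

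$$Md_x+d_s=e-w,\qquad\|M-I\|\le0.3.$$

A solution of the homogeneous system satisfies $\epsilon'\|\Delta\tilde u\|^2=d_x^Td_s=-d_x^TMd_x\le0$, so it vanishes. The system is square, hence uniquely solvable.

Let $g=(\tilde Q'-\tilde Q)\tilde u+(\epsilon'-\epsilon)\tilde u$. Its two terms are orthogonal, so Eq. (10) gives $\|g\|^2\le2.1\epsilon'/81$. Since $\Delta\tilde v=(\tilde Q'+\epsilon'I)\Delta\tilde u+g$,

$$d_x^Td_s=\epsilon'\|\Delta\tilde u\|^2+g^T\Delta\tilde u\ge-\frac{\|g\|^2}{4\epsilon'}\ge-0.0065.$$

For $\xi^2=\|d_x\|^2+\|d_s\|^2=\|d_x+d_s\|^2-2d_x^Td_s$, we obtain

$$\xi^2\le(\sqrt{0.005}+0.3\xi)^2+0.013.$$

Thus $\xi\le\sqrt{0.018}+0.3\xi$, and $\xi\le0.2$.

For $\alpha\in[0,1]$,

$$(e+\alpha d_x)\circ(w+\alpha d_s)-e=(1-\alpha)(w-e)+\alpha(\mathrm{mat}(w)-M)d_x+\alpha^2d_x\circ d_s.$$

By Proposition 1, $\sqrt2$ times the norm of this vector is at most

$$0.1(1-\alpha)+\alpha(0.04\sqrt2+0.04)\le0.1.$$

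By Proposition 1 c), neither factor can reach the boundary as $\alpha$ increases. Proposition 1 b) at $\alpha=1$ then gives centrality. **Q.E.D.**

The hypothesis of Lemma 6 is a bound on hyperbolic distance, with the accuracy as the height above the space of problems.

**Proposition 4.** A point centered for $(Q,\epsilon)$ can be moved to a point centered for any $(Q',\epsilon')$ in $\lceil10\sqrt k\,d\rceil$ iterations, where

$$4\sinh^2\frac d2=\frac{\|Q'-Q\|^2+(\epsilon'-\epsilon)^2}{\epsilon\epsilon'}.$$

*Proof.* In the upper half-plane over a line through $Q$ and $Q'$, the number $d$ is the Poincaré distance between the two pairs. Divide their geodesic into arcs of length at most $1/(10\sqrt k)$. Since $2\sinh(t/2)\le10t/9$ for $0\le t\le0.1$, Lemma 6 applies to each arc. **Q.E.D.**

### 4.3 A fixed budget for every problem

As in Yıldırım and Wright (2002), we store points of different accuracies. Along a sequence, these points become outdated and must be refreshed. We schedule the refreshes like the digits of a binary counter, with the accumulated change of the data as the clock.

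Call the numbers $2^l$, $l\in\mathbb Z$, *levels*. Put $Q_{-1}=0$, $\epsilon_{-1}=1$, $V_{-1}=0$, and

$$\Delta_j=\|Q_j-Q_{j-1}\|,\qquad V_j=V_{j-1}+\Delta_j.$$

Any upper bound on the norm may also serve as $\Delta_j$.

**Algorithm 2: Stabilized warm starting**

Initially, each level $\lambda\ge1$ implicitly holds $(\tilde x,y,\tilde s)=(e/\sqrt\lambda,0,\sqrt\lambda\,e)$, which is centered for $(0,\lambda)$. For $j=0,1,\dots$, with all moves made by Proposition 4:

1. Let $\sigma$ be the least level with $\sigma\ge\max(\epsilon_{j-1},\Delta_j)$. Discard the points below level $\sigma$.
2. If $(V_{j-1},V_j]$ contains a multiple of $\sigma$, write it as an odd multiple of a level $\sigma'\ge\sigma$. Move the point of level $\sigma'$ to $(Q_j,\sigma')$.
3. Move a copy of the point of level $\sigma$ to $(Q_j,\sigma/2)$ and store it. Continue to $(Q_j,\sigma/4)$ and store that point too.
4. Set $\epsilon_j=\sigma/4$ and output the point of that level.

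**Theorem 3.** On every sequence of problems, Algorithm 2 uses at most $58\sqrt k$ iterations per problem. Its $j$-th point is centered for $(Q_j,\epsilon_j)$, and

$$\epsilon_j\le\tfrac12\max(\epsilon_{j-1},\Delta_j).\tag{11}$$

*Proof.* We maintain the following invariant after problem $j$. The point of each level $\lambda\ge\epsilon_j$ is centered for $(Q_i,\lambda)$, for some $i\le j$ such that $(V_i,V_j]$ contains no odd multiple of $\lambda$. In particular,

$$\|Q_j-Q_i\|\le V_j-V_i<2\lambda.$$

The invariant holds for $j=-1$. The interval $(V_{j-1},V_j]$ has length at most $\sigma$, so it contains at most one multiple of $\sigma$. Such a number is an odd multiple of exactly one level. Hence at most one retained level can violate the invariant, and step 2 refreshes it. The levels created in step 3 satisfy the invariant with $i=j$.

The move in step 2 changes the data by at most $3\sigma'$, so $4\sinh^2(d/2)\le9$. The first move in step 3 changes the data by at most $2\sigma$, so $4\sinh^2(d/2)\le8.5$. In both cases $d<2.4$. The last move has $d=\log2<0.7$.

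The total is at most $55\sqrt k+3\le58\sqrt k$ iterations. Eq. (11) follows from $\sigma<2\max(\epsilon_{j-1},\Delta_j)$. **Q.E.D.**

Only the levels between $\epsilon_j$ and $\max(1,V_j)$ require storage. By Eq. (11), $\epsilon_j\to0$ whenever $\Delta_j\to0$, and $\epsilon_j=O(\max(q,1/2)^j)$ when the data converge at rate $q$. The problems of Theorem 2 have uniformly bounded KKT points. By Lemma 5, Algorithm 2 therefore has bounded outputs on them, with errors tending to zero.

### 4.4 A lower bound for short-step methods

For a linear program, call a step *short* if $\|\log x^+-\log x\|\le1$. Multiplying $x$ by a positive scalar is free. The iterations of both algorithms are short, by Lemma 1 and the proof of Lemma 6. We count such steps by measuring distance, as Nesterov and Todd (2002) do.

Let $k=2n$ and $\eta\in(0,1]$. Impose $x_i+x_{n+i}=n^{-1/2}$ for $i\le n$, and $x\ge0$. Let $Q$ minimize $\eta n^{-1/2}\sum_{i\le n}x_i$, and let $Q'$ minimize $\eta n^{-1/2}\sum_{i>n}x_i$. Then $\|Q-Q'\|=\sqrt2\eta$, and both problems have KKT points with $R=\sqrt2$.

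**Proposition 5.** Let $\epsilon,\epsilon'\le\eta/64$. Reaching error at most $\epsilon$ for $Q$ from $x=e$ takes at least $\frac14\sqrt k\log\frac{\eta}{64\epsilon}$ short steps. Going from any such point to error at most $\epsilon'$ for $Q'$ takes at least $\frac14\sqrt k\log\frac{\eta^2}{64^2\epsilon\epsilon'}$ short steps.

*Proof.* Take a point of error at most $\epsilon$ for $Q$, and let $r=A^Ty+s-c$. We have $y_i\le r_{n+i}$, $Ax\ge0$ and $\|x\|\le\|Ax\|\le1+\epsilon$. Hence

$$c^Tx=x^Ts+y^TAx-r^Tx\le4\epsilon.$$

It follows that $\sqrt n\,x_i\le16\epsilon/\eta\le1/4$ for at least $3n/4$ indices $i\le n$. The primal residual gives $\sqrt n(x_i+x_{n+i})\ge1/2$ for at least $7n/8$ indices. Thus

$$\ell_i:=\log(x_{n+i}/x_i)\ge\log\frac{\eta}{64\epsilon}$$

for at least $5n/8$ indices.

The corresponding statement for $Q'$ bounds $-\ell_i$, and the two index sets share at least $n/4$ elements. The vector $\ell$ vanishes at $x=e$, is invariant under scaling, and moves by at most $\sqrt2$ in a short step. Both bounds follow. **Q.E.D.**

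The second bound matches Proposition 4 up to a constant when $\epsilon,\epsilon'\ll\eta$. The first, applied to the constant sequence $Q$, shows that halving the error with each problem requires $\Omega(\sqrt k)$ short steps per problem, even if points are stored.

Storage is also necessary within this class. Present $Q$ for $j$ stages and then switch to $Q'$. To match the errors guaranteed by Eq. (11) and Lemma 5, a single iterate would have to make $\Omega(j\sqrt k)$ short steps within a bounded number of stages.

## 5 Conclusion

This paper shows that, for data converging at rate $q$ and large $k$, repeated warm starting of the short-step HSD method is stable below $\log q/\log\nu$ iterations per problem and unstable above it. This gives a precise reason to prefer early iterates. The divergent sequences are worst-case constructions, and we do not claim that a particular successive convexification produces them. The case $\nu^m=q$ and the threshold for small $k$ remain open.

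With a regularized HSD model and stored points, $O(\sqrt k)$ iterations per problem contract the relative residual on every sequence, up to the change in the data. This order cannot be improved by short-step methods.
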